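\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\title{A Short Proof of the Power Loss Formula\\
for Inhomogeneous Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the test of a simple hypothesis on the intensity of an
inhomogeneous Poisson process against close alternatives. Fazli found the
power loss of the score test in this problem by comparing third order
Edgeworth expansions. We give a short self-contained proof of this formula
under the same regularity conditions. The proof expands neither the powers
nor the thresholds, and all its computations are made under the null
hypothesis.
\end{abstract}

\section{Introduction}
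Suppose that a Poisson process $X^{(n)}$ with positive intensity function
$S(\vartheta,x)$, $\vartheta\in\Theta\subset\mathbb{R}$, is observed on a
set $\mathbb{A}_n\subset\mathbb{R}^d$, and that we have to decide between
\[
\mathcal{H}_0:\ \vartheta=\vartheta_0
\qquad\text{and}\qquad
\mathcal{H}_1:\ \vartheta>\vartheta_0 .
\]
We write $S,\dot S,\ddot S$ for the intensity and its first two derivatives
in $\vartheta$, all taken at $\vartheta_0$. The {\sl score statistic} is
\[
\Delta_n=\varphi_n\int_{\mathbb{A}_n}\frac{\dot S}{S}
\left(X^{(n)}(\mathrm{d}x)-S\dd x\right),\qquad
\varphi_n^{-2}=\int_{\mathbb{A}_n}\frac{\dot S^2}{S}\dd x\to\infty .
\]
Fix $u>0$, and let $\Lambda_n$ be the log-likelihood ratio of the {\sl local
alternative} $\mathcal{H}_u:\vartheta=\vartheta_u=\vartheta_0+\varphi_nu$
with respect to $\mathcal{H}_0$. The score test and the Neyman--Pearson test
are
\[
\phi_n^*=\begin{cases}1,&\Delta_n>c_n,\\0,&\Delta_n<c_n,\end{cases}
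\qquad\qquad
\tilde\phi_n=\begin{cases}1,&\Lambda_n>b_n,\\0,&\Lambda_n<b_n.\end{cases}
\]
At the thresholds they may take any values in $[0,1]$, so randomization is
allowed but not required. Let $\beta_n(u,\phi)$ be the power of a test $\phi$
at $\vartheta_u$. For tests of size $\alpha\in(0,1)$, the {\sl power loss} of
$\phi_n^*$ is
\[
r(u)=\lim_{n\to\infty}\eps_n^{-2}
\left(\beta_n(u,\tilde\phi_n)-\beta_n(u,\phi_n^*)\right),
\]
where $\eps_n\to0$ is the analogue of $n^{-1/2}$ in the i.i.d.\ case.

For the first order theory of this problem see \cite{Kut,DKY}. Fazli proved
the second order efficiency of $\phi_n^*$ in \cite{Fa1} and computed $r(u)$
in \cite[Theorem 2]{Fa}. That computation uses the result of \cite{Fa1},
four Edgeworth expansions (two statistics under two hypotheses), expansions
of both thresholds, and a long calculation in which most terms cancel.

The idea of comparing two powers directly, through the identity behind the
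Neyman--Pearson lemma, is found in Bickel, Chibisov and van Zwet \cite{BCZ}.
Chibisov \cite{Chi} developed it into a general theorem on the power loss;
see also \cite{Mal}, \cite[Chapter 3]{Ben} and \cite{BK}. In that theory the
loss is given by a conditional variance in the joint limit law of the
log-likelihood ratio and a rescaled remainder. We start from the same
identity, but use none of these theorems, and we need no joint limit law and
no conditioning.

Two observations make the proof short. First, the identity exhibits the
difference of the powers as a minimum over thresholds, so only the limits of
$b_n$ and $c_n$ have to be known. Second, the quantity to be minimized is a
second order Taylor remainder of the function $y^+=\max(y,0)$. It therefore
carries the factor $\eps_n^2$ from the outset, and a first order local limit
argument evaluates it. For a Poisson process the Fourier transform needed in
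this argument is explicit.

\section{Preliminaries}
From now on $\E$ is the expectation under $\mathcal{H}_0$,
$\nu(\mathrm{d}x)=S\dd x$ is the intensity measure on $\mathbb{A}_n$, and
$\norm{\cdot}_p$ is the norm of $L^p(\nu)$. The standard Gaussian density is
$n(\cdot)$ and its $1-\alpha$ quantile is $z_\alpha$. We denote by $c,C$
positive constants independent of $n$, and we take $n$ large.

Put $I(\zeta)=\int\zeta\,(\mathrm{d}X^{(n)}-\mathrm{d}\nu)$. For real $g$ the
variable $I(g)$ has mean zero and variance $\norm{g}_2^2$. For complex
$\zeta$ with $\zeta,\,e^\zeta-1\in L^2(\nu)$ we have the usual exponential
formula (see, e.g., \cite{Kut})
\begin{equation}\label{exp}
\E\,e^{I(\zeta)}=\exp\int(e^\zeta-1-\zeta)\dd\nu .
\end{equation}
Let $g$ be real with $\int g^2(1+|e^\zeta|)\dd\nu<\infty$. Replacing $\zeta$
by $\zeta+iyg$ and differentiating twice at $y=0$, we get for any
$m\in\mathbb{R}$
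\begin{equation}\label{exp2}
\E\,(I(g)+m)^2e^{I(\zeta)}=
\left[\int g^2e^\zeta\dd\nu+\Big(m+\int g\,(e^\zeta-1)\dd\nu\Big)^2\right]
\E\,e^{I(\zeta)} .
\end{equation}

The following conditions from \cite{Fa} concern an integral $I(f)$ whose
integrand, which depends on $n$, is normalized by $\norm{f}_2=1$.
\begin{itemize}
\item[$\mathcal{B}_1.$] {\sl For $j=3,4,5$ we have
$\int|f|^j\dd\nu\le C_j\,\eps_n^{j-2}$.}
\item[$\mathcal{B}_2.$] {\sl For some $\gamma\ge5/2$ and some $c_0>0$ with
$\frac{C_3}{3!}c_0+\frac{C_4}{4!}c_0^2+\frac{C_5}{5!}c_0^3<\frac12$,
\[
\int\sin^2(tf)\dd\nu\ge\gamma\ln\eps_n^{-1}
\qquad\text{whenever}\quad c_0\eps_n^{-1}<2t<\eps_n^{-2}.
\]}
\end{itemize}
Since $|e^{iy}-1|^2=4\sin^2(y/2)\ge y^2-|y|^3/3$ and $C_3c_0<3$, they imply
\begin{equation}\label{cramer}
\norm{e^{itf}-1}_2^2\ge
\begin{cases}
c\,t^2,&|t|\le c_0\eps_n^{-1},\\
10\ln\eps_n^{-1},&c_0\eps_n^{-1}<|t|<\eps_n^{-2}.
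\end{cases}
\end{equation}

As in the classical proofs of local limit theorems (see Stone \cite{Sto}), we
smooth with kernels whose Fourier transforms have compact support. Let
\[
\kappa(y)=\frac{y-\sin y}{y^3}=\frac14\int_{-1}^1(1-|t|)^2e^{ity}\dd t,
\qquad k(y)=\frac{\kappa(y)^2}{\int\kappa(v)^2\dd v}.
\]
Then $c\le(1+y^2)\kappa(y)\le C$, the function $k$ is an even probability
density, and the Fourier transforms of $\kappa$ and $k$ vanish outside
$[-2,2]$. For a kernel $K$ and $T>0$ we write $K_T(y)=TK(Ty)$.

\begin{lemma}\label{smooth}
Let $U,W$ be real numbers, $V=U+W$, and let $\phi\in[0,1]$ satisfy
$U\phi=U^+$. Then
\[
\Big|V^+-V\phi-W^2\!\int_0^1(1-s)\,k_T(U+sW)\dd s\Big|
\le C\,\frac{\kappa_T(U)+\kappa_T(V)}{T^2}+C\,\frac{|W|\,\kappa_T(U)}{T}.
\]
\end{lemma}

\noindent{\bf Proof.} By scaling we may take $T=1$. The function
$F(y)=\int(y-v)^+k(v)\dd v$ satisfies $F''=k$ and
\[
0\le F(y)-y^+=\int_{|y|}^\infty(v-|y|)k(v)\dd v\le C\kappa(y),\qquad
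|F'(U)-\phi|\le\int_{|U|}^\infty k(v)\dd v\le C\kappa(U).
\]
Now compare $V^+-V\phi=V^+-U^+-W\phi$ with $F(V)-F(U)-WF'(U)$, which by
Taylor's formula equals $W^2\int_0^1(1-s)k(U+sW)\dd s$. \qed

\section{Power Loss}
We work under the regularity conditions of \cite{Fa}.
\begin{itemize}
\item[$\mathcal{D}_1.$] On a right neighborhood of $\vartheta_0$ the function
$\vartheta\mapsto S(\vartheta,x)$ has derivatives $S^{(j)}(\vartheta,x)$,
$j\le4$.
\item[$\mathcal{D}_2.$] After centering and normalization, $\Delta_n$ and
$\Lambda_n$ satisfy $\mathcal{B}_1$ and $\mathcal{B}_2$ under $\mathcal{H}_0$
and under $\mathcal{H}_u$, with a common sequence $\eps_n\to0$.
\item[$\mathcal{D}_3.$] On this neighborhood $S(\vartheta,x)\ge f_0(x)$ and
$|S^{(j)}(\vartheta,x)|\le f_j(x)$, $1\le j\le4$, where for $j=2,3,4$
\[
\varphi_n^j\int_{\mathbb{A}_n}\frac{f_1^{\,j}}{f_0^{\,j-1}}\dd x
=O(\eps_n^{j-2}),\qquad
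\varphi_n^{2j}\int_{\mathbb{A}_n}\frac{f_j^2}{f_0}\dd x=O(\eps_n^{2j-2}).
\]
\end{itemize}
From $\mathcal{D}_2$ we shall use only $\mathcal{B}_1$ for both statistics
and $\mathcal{B}_2$ for $\Delta_n$, all under $\mathcal{H}_0$. The fourth
derivative is not used.

Put $f=\varphi_n\dot S/S$ and $h=\varphi_n^2\ddot S/S$, so that
$\Delta_n=I(f)$ and $\norm{f}_2=1$. The squared norm in $L^2(\nu)$ of the
component of $h-f^2$ orthogonal to $f$ is\footnote{In the display defining
$J_n$ in \cite{Fa} the last denominator is misprinted as $S^3$. The
expression derived in the proof there, which contains $I(2,3,0)-I(1,1,1)$, is
the one given here.}
\[
J_n=\varphi_n^4\int_{\mathbb{A}_n}\frac{(\dot S^2-S\ddot S)^2}{S^3}\dd x-
\left(\varphi_n^3\int_{\mathbb{A}_n}
\frac{\dot S\,(\dot S^2-S\ddot S)}{S^2}\dd x\right)^2 .
\]
This is the square of Efron's statistical curvature \cite{Efr} of the model.

\begin{theorem}\label{main}
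Assume $\mathcal{D}_1$--$\mathcal{D}_3$, let $u>0$, and let the sizes of
$\tilde\phi_n$ and $\phi_n^*$ tend to $\alpha$. Put
$d_n=\E\tilde\phi_n-\E\phi_n^*$. Then
\begin{equation}\label{result}
\beta_n(u,\tilde\phi_n)-\beta_n(u,\phi_n^*)=
\frac{u^3\,n(u-z_\alpha)}{8}\,J_n+\frac{n(u-z_\alpha)}{n(z_\alpha)}\,d_n
+o(\eps_n^2+|d_n|).
\end{equation}
In particular, if both tests have size $\alpha+o(\eps_n^2)$, or more generally
if $d_n=o(\eps_n^2)$, then
\begin{equation}\label{loss}
r(u)=\frac{u^3\,n(u-z_\alpha)}{8}\,\lim_{n\to\infty}\eps_n^{-2}J_n ,
\end{equation}
and each side exists as soon as the other does.
\end{theorem}

Formula \eqref{loss} is Theorem 2 of \cite{Fa}, where the sizes are taken to
be $\alpha+O(\eps_n^3)$. By \eqref{result}, the condition $d_n=o(\eps_n^2)$
is also necessary for \eqref{loss}. Explicit thresholds are discussed after
the proof.

\medskip
\noindent{\bf Proof.} We write $\eps=\eps_n$, $z=z_\alpha$, and omit the
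index $n$ from auxiliary quantities.

\medskip
{\sl Step 1. Projection on the score.} Let
\[
\ell=\ln\frac{S(\vartheta_u,\cdot)}{S},\qquad a=\int\ell f\dd\nu,\qquad
g=\ell-af,\qquad M=|f|+|\ell|+|e^\ell-1| .
\]
Thus $g$ is orthogonal to $f$, and the likelihood ratio formula for Poisson
processes \cite{Kut} reads
\[
\Lambda_n=I(\ell)+\mu=a\Delta_n+I(g)+\mu,\qquad
\mu=-\int(e^\ell-1-\ell)\dd\nu .
\]
Taylor's formula and H\"older's inequality give (see Appendix)
\begin{gather}
a\to u,\qquad \norm{g}_2^2=\frac{u^4}{4}J_n+o(\eps^2)=O(\eps^2),\label{g}\\
\norm{M}_2=O(1),\qquad\norm{M}_4^2=O(\eps),\qquad\norm{g}_4^2=o(\eps).
\label{M}
\end{gather}

Suppose that $|\zeta|+|e^\zeta-1|\le CM$. Then $e^\zeta$ differs from the sum
of the first $j$ terms of its series by $O(M^j)$, $j=1,2,3$: use Taylor's
formula where $M\le1$ and the triangle inequality where $M>1$. By \eqref{g},
\eqref{M} and H\"older's inequality, the integrals of $M^3$, $|g|M^2$ and
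$g^2M$ are $O(\eps)$, $O(\eps^2)$ and $o(\eps^2)$, the last being at most
$\norm{g}_2\norm{g}_4\norm{M}_4$. Hence
\begin{equation}\label{three}
\begin{gathered}
\int(e^\zeta-1-\zeta)\dd\nu=\frac12\int\zeta^2\dd\nu+O(\eps),\\
\int g\,(e^\zeta-1)\dd\nu=\int g\zeta\dd\nu+O(\eps^2),\qquad
\int g^2e^\zeta\dd\nu=\norm{g}_2^2+o(\eps^2).
\end{gathered}
\end{equation}
The choices $\zeta=itf$ and $\zeta=\ell$ show that $\Delta_n$ is
asymptotically $\mathcal{N}(0,1)$ and that $\mu\to-u^2/2$. So $\Lambda_n$ is
asymptotically $\mathcal{N}(-u^2/2,u^2)$. As both sizes tend to $\alpha$,
\[
c_n\to z,\qquad b_n\to uz-u^2/2,\qquad b_n^*:=ac_n+\mu\to uz-u^2/2 .
\]

\medskip
{\sl Step 2. A local limit.} Let $m=m_n$ be any sequence tending to zero, and
put
\[
U=a(\Delta_n-c_n),\qquad W=I(g)+m,\qquad V=U+W=\Lambda_n-(b_n^*-m),
\]
\[
\delta^2=\eps^2+m^2,\qquad T=\eps^{-1}(\ln\eps^{-1})^{1/4}.
\]
Let $p=n(z)/u$ be the density at zero of $\xi\sim\mathcal{N}(-uz,u^2)$. We
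claim that for $K=k$ and $K=\kappa$, uniformly in $\lambda,s\in[0,1]$,
\begin{equation}\label{llt}
\begin{aligned}
\E\,e^{\lambda V}K_T(U+sW)&=p\,\hat K(0)+o(1),\\
\E\,e^{\lambda V}W^2K_T(U+sW)&=p\,\hat K(0)\left(\norm{g}_2^2+m^2\right)
+o(\delta^2),
\end{aligned}
\end{equation}
where $\hat K(t)=\int e^{-ity}K(y)\dd y$.

To see this, let $\psi(t)=\E\,e^{\lambda V+it(U+sW)}$. The exponent equals
$I(\zeta)-(\lambda+it)ac_n+(\lambda+its)m$, where
\[
\zeta=\lambda\ell+it(af+sg)=(\lambda+it)af+(\lambda+its)g .
\]
Inserting the factor $W^2$ in the expectation multiplies $\psi(t)$ by the
square bracket in \eqref{exp2}, which we call $Q(t)$. For fixed $t$ we have
$\int g\zeta\dd\nu=O(\eps^2)$ by orthogonality. So \eqref{exp} and
\eqref{three} give, uniformly in $\lambda$ and $s$,
\begin{equation}\label{point}
\psi(t)\to\E\,e^{(\lambda+it)\xi},\qquad
Q(t)=\norm{g}_2^2+m^2+o(\delta^2).
\end{equation}

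Next we find an integrable majorant. Put $\omega=e^{it(af+sg)}-1$ and
$D=\norm{\omega}_2$. Since $e^\zeta=e^{\lambda\ell}(1+\omega)$,
$|e^{\lambda\ell}-1|\le M$ and $\operatorname{Re}\omega=-|\omega|^2/2$, we
have $|e^\zeta-1|\le M+|\omega|$ and
\[
\operatorname{Re}(e^\zeta-1-\zeta)
=e^{\lambda\ell}-1-\lambda\ell+e^{\lambda\ell}\operatorname{Re}\omega
\le M^2+M|\omega|-\frac{|\omega|^2}{2}\le3M^2-\frac{|\omega|^2}{3}.
\]
Therefore $|Q(t)|\le C\delta^2(1+D^2)$ and $|\psi(t)|\le Ce^{-D^2/3}$ for all
$t$. By the triangle inequality,
\[
D\ge\norm{e^{itaf}-1}_2-|t|\,\norm{g}_2\ge\norm{e^{itaf}-1}_2-C\eps|t| .
\]
Let $|t|\le2T$. As $\eps T=o(\sqrt{\ln\eps^{-1}})$, it follows from
\eqref{cramer} that $D^2\ge ct^2$ if $a|t|\le c_0/\eps$, and that
$D^2\ge9\ln\eps^{-1}\ge4\ln(1+t^2)$ otherwise. In both cases
\[
|\psi(t)|+\delta^{-2}|\psi(t)Q(t)|\le Ce^{-D^2/4}\le\frac{C}{1+t^2}.
\]
By Fourier inversion, the left-hand sides of \eqref{llt} are the integrals of
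$\psi(t)$ and of $\psi(t)Q(t)$ against $\hat K(t/T)\dd t/(2\pi)$ over
$|t|\le2T$. Also $\frac1{2\pi}\int\E\,e^{(\lambda+it)\xi}\dd t=p$ for every
$\lambda$, since $e^{\lambda y}=1$ at $y=0$. Thus \eqref{llt} follows from
\eqref{point} by dominated convergence.

\medskip
{\sl Step 3. The Neyman--Pearson identity.} For every real $b$,
\begin{equation}\label{NP}
\begin{aligned}
\beta_n(u,\tilde\phi_n)-\beta_n(u,\phi_n^*)-e^bd_n
&=\E\,(e^{\Lambda_n}-e^b)(\tilde\phi_n-\phi_n^*)\\
&\le\E\left[(e^{\Lambda_n}-e^b)^+-(e^{\Lambda_n}-e^b)\phi_n^*\right]=:L(b),
\end{aligned}
\end{equation}
with equality for $b=b_n$. Take $b=b_n^*-m$ with $m\to0$. Since
$e^V-1=V\int_0^1e^{\lambda V}\dd\lambda$,
\[
L(b)=e^b\int_0^1\E\,e^{\lambda V}(V^+-V\phi_n^*)\dd\lambda .
\]
We have $U\phi_n^*=U^+$, so Lemma \ref{smooth} applies. By \eqref{llt} with
$K=\kappa$ and the Cauchy--Schwarz inequality, its error term contributes
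$O(T^{-2}+\delta T^{-1})=o(\delta^2)$. Its main term is evaluated by
\eqref{llt} with $K=k$. As $e^b\to n(u-z)/n(z)$, we obtain
\begin{equation}\label{quad}
L(b_n^*-m)=\frac{n(u-z)}{2u}\left(\norm{g}_2^2+m^2\right)+o(\eps^2+m^2).
\end{equation}

Now use \eqref{quad} twice. With $m=0$, the inequality in \eqref{NP} bounds
the difference of the powers from above. With $m=b_n^*-b_n\to0$ we have
equality in \eqref{NP}. The total coefficient of $m^2$ in \eqref{quad} is
positive for large $n$, and dropping this term gives the matching bound from
below. Hence
\[
\beta_n(u,\tilde\phi_n)-\beta_n(u,\phi_n^*)
=\frac{n(u-z)}{2u}\,\norm{g}_2^2+\frac{n(u-z)}{n(z)}\,d_n+o(\eps^2+|d_n|),
\]
which by \eqref{g} is \eqref{result}. \qed

\bigskip
\noindent{\bf Example.} Put $\gamma_j=\int f^j\dd\nu$. If the intensity is
affine in $\vartheta$ (amplitude parameter), then $h=0$ and
$J_n=\gamma_4-\gamma_3^2$. If its logarithm is affine in $\vartheta$, then
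$h=f^2$ and $J_n=0$, as it must be, because the score test is then most
powerful.

\bigskip
\noindent{\bf Choice of the thresholds.} Nothing in this paragraph is used in
the proof. With randomization both tests can always be given size exactly
$\alpha$. A threshold in closed form needs more than $\mathcal{B}_2$, because
$\mathcal{B}_2$ allows $f$ to take its values in $\eps^2\mathbb{Z}$, and then
$\Delta_n$ has atoms of order $\eps^2$. So suppose here that the inequality in
$\mathcal{B}_2$ holds for $c_0\eps^{-1}<2t<\eps^{-3}$, and put
\[
G(y)=\int_{-\infty}^yn(v)\dd v-n(y)\Big(\frac{\gamma_3}{6}H_2(y)
+\frac{\gamma_4}{24}H_3(y)+\frac{\gamma_3^2}{72}H_5(y)\Big),
\]
where $H_2=y^2-1$, $H_3=y^3-3y$ and $H_5=y^5-10y^3+15y$. Let
$R(t)=\E\,e^{it\Delta_n}-\int e^{ity}\dd G(y)$. By \eqref{exp},
$\E\,e^{it\Delta_n}=e^{-t^2/2+\eta}$ with
$\eta=\gamma_3(it)^3/6+\gamma_4(it)^4/24+O(\eps^3|t|^5)$. For
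$|t|\le c_0/\eps$ we have $|\eta|\le C_3c_0t^2/6$, and expanding $e^\eta$ to
second order gives $R(t)=O(\eps^3|t|e^{-ct^2})$. For
$c_0/\eps<|t|<\eps^{-3}$ our assumption gives $R(t)=O(\eps^5)$. Esseen's
inequality \cite[XVI.3]{Fel} now yields
\[
\sup_y\big|\mathbf{P}_{\vartheta_0}(\Delta_n\le y)-G(y)\big|
\le C\int_{|t|<\eps^{-3}}\frac{|R(t)|}{|t|}\dd t+C\eps^3\sup|G'|=O(\eps^3).
\]
Expanding $G$ at $z$, we see that the size is $\alpha+O(\eps^3)$ for the
Cornish--Fisher threshold
\[
c_n=z+\frac{\gamma_3}{6}H_2(z)+\frac{\gamma_4}{24}H_3(z)
-\frac{\gamma_3^2}{36}(2z^3-5z).
\]

In \cite{Fa} the last term is printed as $+\gamma_3^2H_5(z)/72$. This lowers
the size by $n(z)\gamma_3^2\,z(z^2-1)(z^2-5)/72+O(\eps^3)$, which would enter
\eqref{result} if the comparison were made with a test of exact size $\alpha$.
However, \cite{Fa} uses the same formula for the threshold of the normalized
$\Lambda_n$, whose third cumulant is $\gamma_3+O(\eps^2)$ by Step 1. If both
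statistics satisfy the extended form of $\mathcal{B}_2$, the two errors cancel
and $d_n=O(\eps^3)$. So \eqref{loss} holds for that pair of tests as well.

\section{Appendix}
We prove \eqref{g} and \eqref{M}. Put $q=e^\ell-1=S(\vartheta_u,\cdot)/S-1$.
Taylor's formula in $\vartheta$ gives $|q|\le u\varphi_nf_1/S$ and
$|q-uf-u^2h/2|\le u^3\varphi_n^3f_3/S$. Since $S\ge f_0$, condition
$\mathcal{D}_3$ yields
\[
\norm{q}_2=O(1),\quad\norm{q}_4^2=O(\eps),\quad\norm{h}_2=O(\eps),\quad
\norm{q-uf-\tfrac12u^2h}_2=O(\eps^2).
\]
From $\ell^2\le4\sinh^2(\ell/2)=q^2e^{-\ell}$ we get
$\ell^2S\le u^2\varphi_n^2f_1^2/f_0$, so $\norm{\ell}_2=O(1)$. Hence
$\mathcal{B}_1$ gives $\int(|f|^j+|\ell|^j)\dd\nu=O(\eps^{j-2})$ for $j=4,5$,
and the two bounds on $M$ follow.

Considering $|\ell|\le1$ and $|\ell|>1$ separately, we have
$|q-\ell-\ell^2/2|\le2M|\ell|^{5/4}$. The $L^2$ norm of the right-hand side is
at most $2\norm{M}_4\norm{\ell}_5^{5/4}=O(\eps^{5/4})$. Thus $w=\ell-uf$
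satisfies
\[
\norm{w-\tfrac12(u^2h-\ell^2)}_2=o(\eps),\qquad\norm{w}_2=O(\eps).
\]
It follows that $a-u=\int wf\dd\nu=O(\eps)$. Also $\norm{g}_2=O(\eps)$, since
$g$ is the component of $w$ orthogonal to $f$. Both $|w|$ and $|g|$ are at
most $C(|f|+|\ell|)$, so
\[
\int w^4\dd\nu\le\Big(\int w^2\dd\nu\Big)^{1/3}
\Big(\int|w|^5\dd\nu\Big)^{2/3}=O(\eps^{8/3}),
\]
and likewise for $g$. This completes the proof of \eqref{M}.

Finally, $\norm{\ell^2-u^2f^2}_2\le\norm{w}_4\norm{\ell+uf}_4=o(\eps)$, whence
$\norm{w-\frac12u^2(h-f^2)}_2=o(\eps)$. Taking components orthogonal to $f$,
we obtain $\norm{g}_2=\frac12u^2\sqrt{J_n}+o(\eps)$, which proves \eqref{g}.

\begin{thebibliography}{99}
\bibitem{Ben} Bening, V.\,E., {\sl Asymptotic Theory of Testing Statistical
Hypotheses: Efficient Statistics, Optimality, Power Loss, and Deficiency},
VSP, Utrecht, 2000.

\bibitem{BK} Bening, V.\,E. and Korolev, R.\,A., On one update for the limit
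formula of the normalized difference between asymptotically optimal tests,
{\sl Vestnik TVGU, Ser. Prikl. Matem.} (2012), no.~1, 67--83.

\bibitem{BCZ} Bickel, P.\,J., Chibisov, D.\,M. and van Zwet, W.\,R., On
efficiency of first and second order, {\sl Internat. Statist. Rev.} {\bf 49}
(1981), 169--175.

\bibitem{Chi} Chibisov, D.\,M., Calculation of deficiency of asymptotically
efficient tests, {\sl Theory Probab. Appl.} {\bf 30} (1986), 289--310.

\bibitem{DKY} Dachian, S., Kutoyants, Yu.\,A. and Yang, L., On hypothesis
testing for Poisson processes. Regular case, arXiv:1403.7867.

\bibitem{Efr} Efron, B., Defining the curvature of a statistical problem
(with applications to second order efficiency), {\sl Ann. Statist.} {\bf 3}
(1975), 1189--1242.

\bibitem{Fa1} Fazli, Kh., Second-order efficient test for inhomogeneous
Poisson processes, {\sl Stat. Inference Stoch. Process.} {\bf 10} (2007),
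181--208.

\bibitem{Fa} Fazli, Kh., Power loss for inhomogeneous Poisson processes,
arXiv:0706.4334 (2007).

\bibitem{Fel} Feller, W., {\sl An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed., Wiley, New York, 1971.

\bibitem{Kut} Kutoyants, Yu.\,A., {\sl Statistical Inference for Spatial
Poisson Processes}, Lecture Notes in Statistics 134, Springer, New York, 1998.

\bibitem{Mal} Malinovskii, V.\,K., Power functions and deficiencies of
asymptotically efficient tests in the case of Markov observations,
{\sl Theory Probab. Appl.} {\bf 34} (1989), 441--453.

\bibitem{Sto} Stone, C., A local limit theorem for nonlattice
multi-dimensional distribution functions, {\sl Ann. Math. Statist.} {\bf 36}
(1965), 546--551.
\end{thebibliography}

\end{document}
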